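# Exact $\ell_p$-rates of least squares over $\ell_q$-balls for high-dimensional linear regression with additive measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case $\ell_p$-error, $1\le p\le\infty$, of corrected least squares over the unit vectors of an $\ell_q$-ball, under an isotropic Gaussian design with additive errors. With $m$ observations, $n$ covariates, effective sparsity $s$ and $\lambda=\sqrt{\log n/m}$, the error has order $s^{1/p}\lambda+s\lambda^2$. The estimator is therefore minimax optimal if and only if $m\gtrsim s^{2-2/p}\log n$. Calibrated least squares, which includes best subset selection as a special case, is optimal for every $p$ as soon as $m\gtrsim s\log n$. The proofs rest on an entrywise expansion that holds for global minimizers under an arbitrary nonconvex penalty.

## 1. Introduction

Suppose that the pairs $(Z_{i\cdot},y_i)$ are observed from the measurement error model
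$$
y_i=\langle\beta^*,X_{i\cdot}\rangle+e_i,\qquad Z_{i\cdot}=X_{i\cdot}+W_{i\cdot},\qquad i=1,\dots,m. \tag{1}
$$
The covariates $X_{i\cdot}\in\mathbb R^n$ are hidden, and $\beta^*$ is to be estimated. Least squares can be adapted to (1) in two classical ways. *Correction* subtracts the error covariance from the Gram matrix. *Calibration* replaces $X_{i\cdot}$ by its conditional mean given $Z_{i\cdot}$. See Fuller (1987) and Carroll et al. (2006).

In high dimensions, Raskutti et al. (2011) proved that, without measurement errors, least squares over an $\ell_q$-ball is minimax optimal under the $\ell_2$-loss. Loh and Wainwright (2012) analyzed corrected least squares for sparse parameters. Li and Wu (2019) then studied (1) with isotropic Gaussian covariates and a unit-norm parameter in an $\ell_q$-ball. They gave a minimax lower bound for every finite $p$, and showed that corrected least squares over this parameter set matches it for $p=2$. Does their estimator also match it for $p>2$?

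This question requires control of individual coordinates. Such control was derived from deterministic design conditions by Lounici (2008) and Ye and Zhang (2010) for convex programs, by Zhang and Zhang (2012) for concave penalties, and by Belloni et al. (2017) under measurement errors. For $p=\infty$ these conditions are usually verified through coherence, which takes $m\gtrsim s^2\log n$ Gaussian observations at sparsity $s$. Chen et al. (2026) showed that a quadratic sample size is unavoidable if the signal and noise may depend on the design.

With fewer observations, entrywise results are available for the Lasso and other convex penalties (Wainwright, 2009; Javanmard and Montanari, 2018; Bellec and Zhang, 2022, 2023), for weakly convex penalties with strong signals (Loh and Wainwright, 2017), and for a multistage algorithm (Chen et al., 2026). These arguments use the stability of a convex program, recovery of the support, or fresh samples. None of them applies to a global minimizer over a nonconvex $\ell_q$-ball, which is a discontinuous function of the data. To our knowledge, even for best subset selection without measurement errors, the optimal sup-norm bound was not known for $s\log n\lesssim m\ll s^2$ without a minimum signal condition.

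In this paper we answer the question for all $p\in[1,\infty]$ and $q\in[0,1]$. The estimator of Li and Wu has an extra error term, whose order we find exactly. Removing the unit-norm constraint does not remove this term when measurement errors are present (Theorems 1 and 2). Calibrated least squares has no such term. In particular, best subset selection and the estimator of Raskutti et al. are optimal for all $p$ under an isotropic Gaussian design (Theorem 3). The main tool is Lemma 1, a high-probability version of the degrees-of-freedom expansion of Bellec and Zhang that needs neither convexity nor continuity of the penalty. It also gives entrywise bounds for correlated designs (Theorem 4).

## 2. Problem setup

We work in the model of Li and Wu (2019), with the data divided by the standard deviation of the covariates. Thus $X_{i\cdot}\sim\mathcal N(0,\mathbb I_n)$, $W_{i\cdot}\sim\mathcal N(0,\sigma_w^2\mathbb I_n)$ and $e_i\sim\mathcal N(0,\sigma_e^2)$ are all independent. We assume $\sigma_w^2+\sigma_e^2>0$ and put $\sigma_z^2=1+\sigma_w^2$. For $q\in[0,1]$, let
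$$
\mathbb B_q(R_q)=\Big\{\beta\in\mathbb R^n:\|\beta\|_q^q=\sum_j|\beta_j|^q\le R_q\Big\},\qquad 
\Theta=\{\beta\in\mathbb B_q(R_q):\|\beta\|_2=1\},
$$
with the convention $0^0=0$. Unless stated otherwise, $\beta^*\in\Theta$. Gaussian conditioning gives
$$
y=Z\theta+\varepsilon,\qquad \theta=\beta^*/\sigma_z^2,\qquad \varepsilon\sim\mathcal N(0,\tau^2\mathbb I_m),\qquad \tau^2=\sigma_e^2+\sigma_w^2/\sigma_z^2, \tag{2}
$$
where $\varepsilon$ is independent of $Z$.

Let $\hat\Gamma=Z^\top Z/m-\sigma_w^2\mathbb I_n$ and $\hat\Upsilon=Z^\top y/m$. The corrected loss is $L(b)=\frac12b^\top\hat\Gamma b-\hat\Upsilon^\top b$. We study the global minimizers
$$
\hat\beta_{\mathbb S}\in\arg\min_{b\in\Theta}L(b),\qquad 
\hat\beta_{\mathbb B}\in\arg\min_{b\in\mathbb B_q(R_q)}L(b),\qquad 
\tilde\beta\in\arg\min_{b\in\mathbb B_q(R_q)}\|y-Zb/\sigma_z^2\|_2^2 .
$$
The first is the estimator of Li and Wu. The second omits the unit sphere, and the third is calibrated least squares. Ties may be broken in any measurable way. The minima exist on the events used below, and an estimator is set to zero if its minimum does not exist.

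When $\sigma_w=0$, both $\hat\beta_{\mathbb B}$ and $\tilde\beta$ are ordinary least squares over the $\ell_q$-ball, which for $q=0$ is best subset selection. We call this the *ordinary case*. In the ordinary case our upper bounds allow any $\beta^*\in\mathbb B_q(R_q)$, whatever its norm.

The rates are expressed through
$$
\lambda=\sqrt{\frac{\log n}{m}},\qquad s=R_q\lambda^{-q}.
$$
To track the noise levels we also use $\sigma_*=\sigma_z\tau$, $\lambda_*=\sigma_*\lambda$ and $s_*=R_q\lambda_*^{-q}$.

The first assumption says that the $\ell_2$-rate $s\lambda^2$ is small.

**Assumption 1 (Sample size).** We have $m\le n$ and $1\le s\le c_0m/\log n$, for a sufficiently small constant $c_0>0$.

The second is used only for lower bounds.

**Assumption 2 (Size of the ball).** We have $R_q\ge2$ and $s\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, and $n$ is sufficiently large.

Unless called universal, constants may depend on $(\sigma_w,\sigma_e)$, and in lower bounds also on $(q,\gamma)$. The constants $c,C$ may change from line to line, and $c_0$ is chosen after them. We write $\mathbf 1_J$ for the indicator vector of a set $J$, $\mathbf 1_j$ for the $j$th coordinate vector, and $u_J$ for the vector $u$ with its entries outside $J$ set to zero.

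## 3. Main results

The first lemma describes the score $Z^\top(y-Zb)/m$ at a global minimizer $b$. In each fixed direction, it is close to a multiple of its population value, and the multiple does not depend on the direction.

The proof freezes one linear functional of $b$. The frozen problem is then exactly independent of a certain Gaussian vector. Similar conditioning, at a hypothesized value of a coefficient, underlies the tests of Candès et al. (2018) and Celentano et al. (2023). We apply it at every value on a fine grid, and return to the true minimizer by an isolation argument in the spirit of Beier and Vöcking (2006).

**Lemma 1 (Score at a global minimizer).** *Let $y=Z\theta+\varepsilon$, where the rows of $Z\in\mathbb R^{m\times n}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\varepsilon\sim\mathcal N(0,\tau^2\mathbb I_m)$ is independent of $Z$, with $\tau>0$. Let $\mathcal K$ be a deterministic nonempty compact set on which $\|\Sigma^{1/2}(b-\theta)\|_2\le D\tau$, where $D\ge1$. Let $\mathrm{pen}:\mathcal K\to\mathbb R$ be deterministic and lower semicontinuous. Fix $u\in\mathbb R^n$ and $\delta\in(0,1)$, and put $N=10mnD/\delta$.*

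*With probability at least $1-\delta$, every minimizer $b$ of $\frac1{2m}\|y-Zb\|_2^2+\mathrm{pen}(b)$ over $\mathcal K$ satisfies*
$$
\Big|\Big\langle u,\frac{Z^\top r}{m}-\kappa\,\Sigma(\theta-b)\Big\rangle\Big|\le 10D\,\|\Sigma^{1/2}u\|_2\,\frac{(\|r\|_2+\tau)\sqrt{\log N}}{m},
$$
*where $r=y-Zb$ and $\kappa=\langle\varepsilon,r\rangle/(m\tau^2)$.*

*Proof.* By a linear change of variables, we may assume $\Sigma=\mathbb I_n$, $\tau=1$ and $\|u\|_2=1$. Put
$$
z=Zu,\qquad Z'=Z(\mathbb I_n-uu^\top),\qquad d(b)=\langle u,\theta-b\rangle\in[-D,D].
$$
Then $z$, $Z'$ and $\varepsilon$ are independent, and
$$
r(b):=y-Zb=\varepsilon+d(b)z+Z'(\theta-b).
$$
We have to bound $\langle z-d(b)\varepsilon,r(b)\rangle$ at the minimizers of $Q(b)=\frac12\|r(b)\|_2^2+m\,\mathrm{pen}(b)$.

By Markov's inequality, $\|Z\|_F^2+\|\varepsilon\|_2^2\le N^2$ outside an event of probability $1/N$. When this holds, $\|r(b)\|_2$ and $\|z-t\varepsilon\|_2$ are at most $N^2/5$ for all $b\in\mathcal K$ and $|t|\le D$.

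*Step 1: near-minimizers have nearly equal residuals.* Condition on $Z$ with $\|Z\|_F\le N$. Put $f(b)=Z(\theta-b)$ and
$$
V(\varepsilon)=\min_{b\in\mathcal K}\Big\{\langle\varepsilon,f(b)\rangle+\tfrac12\|f(b)\|_2^2+m\,\mathrm{pen}(b)\Big\}=\min_{\mathcal K}Q-\tfrac12\|\varepsilon\|_2^2 .
$$
This function is concave and $N^2$-Lipschitz. Let $\eta=N^{-10}$ and $x=N^{-6}$. If $Q(b)$ and $Q(b')$ are both at most $\min Q+\eta$, then
$$
V(\varepsilon+x\mathbf 1_i)\le V(\varepsilon)+\eta+xf_i(b),\qquad V(\varepsilon-x\mathbf 1_i)\le V(\varepsilon)+\eta-xf_i(b').
$$
Adding these inequalities, and then exchanging $b$ and $b'$, gives
$$
|f_i(b)-f_i(b')|\le O_i:=\frac{2\eta+2V(\varepsilon)-V(\varepsilon+x\mathbf 1_i)-V(\varepsilon-x\mathbf 1_i)}{x}.
$$
The function $t\mapsto\mathbb EV(\varepsilon+t\mathbf 1_i)$ has second derivative $\mathbb E[\varepsilon_i\,\partial_iV(\varepsilon+t\mathbf 1_i)]$, which is at most $N^2$ in absolute value. Hence $\mathbb EO_i\le2\eta/x+N^2x=3N^{-4}$. By Markov's inequality, $\sum_iO_i\le N^{-2}$ outside an event of probability $3mN^{-2}\le1/N$. In that case all such pairs $b,b'$ satisfy
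$$
\|r(b)-r(b')\|_2\le N^{-2}. \tag{3}
$$

*Step 2: the frozen problems.* Take an $N^{-14}$-net of $[-D,D]$ with at most $N^{15}$ points. For each point $t$ of the net, define
$$
\mathcal K_t=\{b\in\mathcal K:|d(b)-t|\le N^{-14}\},\qquad r_t(b)=\varepsilon+tz+Z'(\theta-b),
$$
and discard $t$ if $\mathcal K_t$ is empty. The objective $Q_t(b)=\frac12\|r_t(b)\|_2^2+m\,\mathrm{pen}(b)$ depends on the data only through $(\varepsilon+tz,Z')$. Let $b^t$ be a minimizer of $Q_t$ over $\mathcal K_t$, chosen as a measurable function of this pair.

The vector $z-t\varepsilon\sim\mathcal N(0,(1+t^2)\mathbb I_m)$ is uncorrelated with $(\varepsilon+tz,Z')$, so it is independent of $r_t(b^t)$. By a Gaussian tail bound and a union bound, outside an event of probability $2N^{-3}\le 1/N$,
$$
|\langle z-t\varepsilon,r_t(b^t)\rangle|\le6\sqrt2\,D\,\|r_t(b^t)\|_2\sqrt{\log N}\quad\text{for all }t. \tag{4}
$$

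*Step 3: return to the minimizer.* Exclude the three exceptional events, whose total probability is at most $3/N\le\delta$. Let $b$ minimize $Q$, and choose $t$ with $b\in\mathcal K_t$. On $\mathcal K_t$ we have $\|r_t-r\|_2\le N^{-13}$, and therefore $|Q_t-Q|\le N^{-11}$. It follows that $Q(b^t)\le Q(b)+\eta$. By (3), $\|r(b)-r_t(b^t)\|_2\le2N^{-2}$. Consequently
$$
\big|\langle z-d(b)\varepsilon,r(b)\rangle-\langle z-t\varepsilon,r_t(b^t)\rangle\big|\le \frac{N^2}{5}\cdot2N^{-2}+N^{-14}\|\varepsilon\|_2\|r(b)\|_2\le1 .
$$
Together with (4), this proves the lemma. ∎

The next lemma combines this expansion with the usual $\ell_2$-theory. Parts (i), (ii) and (iv) are standard. For $b=\hat\beta_{\mathbb S}$ or $b=\hat\beta_{\mathbb B}$, write
$$
\Delta=b-\beta^*,\qquad g=\hat\Upsilon-\hat\Gamma b,\qquad g^*=\hat\Upsilon-\hat\Gamma\beta^*,\qquad r^*=y-Z\beta^*,
$$
and define $r$ and $\kappa$ as in Lemma 1, using (2).

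**Lemma 2.** *Suppose that Assumption 1 holds. Let $\mathcal U$ be a deterministic set of at most $n+2$ unit vectors that contains the coordinate vectors. With probability at least $1-C/n$, the following statements hold.*

*(i) The quantities $\|g^*\|_\infty$, $\max_{i,j}|(\hat\Gamma-\mathbb I_n)_{ij}|$ and $\big|\|r^*\|_2^2/m-\sigma_e^2-\sigma_w^2\big|$ are at most $C\lambda$. Moreover,*
$$
|u^\top(\hat\Gamma-\mathbb I_n)u|\le0.1\|u\|_2^2+C\lambda^2\|u\|_1^2\quad\text{for all }u\in\mathbb R^n. \tag{5}
$$
*In particular, $u^\top\hat\Gamma u\le1.2\|u\|_2^2$ if $u$ has at most $2s$ nonzero entries.*

*(ii) We have $\|\Delta\|_2^2\le Cs\lambda^2$ and $\|\Delta\|_1\le Cs\lambda$. If $b=\hat\beta_{\mathbb S}$, then also $|\langle g,b\rangle|\le C(\lambda+s\lambda^2)$.*

*(iii) We have $|\kappa-1|\le C(\lambda+s\lambda^2)\le0.1$. With $\zeta=\sigma_w^2(1-\kappa)/\kappa$, there is a vector $\xi$ such that*
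$$
\frac{Z^\top r}{m}=\kappa(\beta^*-\sigma_z^2b+\xi),\qquad g=\kappa(\xi-\Delta+\zeta b),\qquad \max_{u\in\mathcal U}|\langle u,\xi\rangle|\le C_1\lambda. \tag{6}
$$
*The constant $C_1\ge1$ does not depend on $\mathcal U$.*

*(iv) There are $\mu\in\mathbb R$ and $\nu\ge0$, with $\mu=0$ if $b=\hat\beta_{\mathbb B}$, such that*
$$
g_j=\mu b_j+\nu\,\mathrm{sgn}(b_j)|b_j|^{q-1}\quad\text{whenever }b_j\ne0. \tag{7}
$$

*Proof.* (i) Note that $r^*=e-W\beta^*$ and $g^*=Z^\top r^*/m+\sigma_w^2\beta^*$. Each scalar in the first sentence is a centered average of $m$ i.i.d. products of two Gaussian variables. Bernstein's inequality and a union bound give the claim. In the same way,
$$
\|Z^\top\varepsilon\|_\infty/m,\qquad |\varepsilon^\top Z(\theta-\beta^*)|/m,\qquad \big|\|\varepsilon\|_2^2/m-\tau^2\big|
$$
are at most $C\lambda$. So are $|\langle g^*,\beta^*\rangle|$ and $\|(\hat\Gamma-\mathbb I_n)\beta^*\|_\infty$ when $\|\beta^*\|_2=1$.

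For (5), let $k=\lfloor c/\lambda^2\rfloor$ with $c$ small. Bernstein's inequality and a net argument show that $|u^\top(\hat\Gamma-\mathbb I_n)u|\le1/270$ for all $2k$-sparse unit vectors, with probability at least $1-2e^{-c'm}$. Lemma 12 in the supplement of Loh and Wainwright (2012) states that a quadratic form bounded in absolute value by $\delta$ on these vectors is bounded by $27\delta(\|u\|_2^2+\|u\|_1^2/k)$ everywhere. This gives (5).

(ii) The inequality $L(b)\le L(\beta^*)$ reads
$$
\tfrac12\Delta^\top\hat\Gamma\Delta\le\langle g^*,\Delta\rangle\le C\lambda\|\Delta\|_1. \tag{8}
$$
Since $\Delta\in\mathbb B_q(2R_q)$, splitting its entries at level $\lambda$ gives $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2+2s\lambda$. Substituting this into (5) and (8) proves both norm bounds.

On the sphere we have $\langle\beta^*,\Delta\rangle=-\frac12\|\Delta\|_2^2$, so
$$
\langle g,b\rangle=\langle g^*,\beta^*\rangle+\langle g^*,\Delta\rangle-\Delta^\top\hat\Gamma\Delta-\langle(\hat\Gamma-\mathbb I_n)\beta^*,\Delta\rangle+\tfrac12\|\Delta\|_2^2 .
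$$
The first term is $O(\lambda)$ and the others are $O(s\lambda^2)$.

(iii) The bound on $\kappa$ follows from $r=\varepsilon+Z(\theta-\beta^*)-Z\Delta$ and the estimates above. Also $\|r\|_2\le\|r^*\|_2+\|Z\Delta\|_2\le C\sqrt m$.

Apply Lemma 1 to each $u\in\mathcal U$, with $\Sigma=\sigma_z^2\mathbb I_n$, $\mathrm{pen}(b)=-\sigma_w^2\|b\|_2^2/2$ and $\delta=n^{-2}$. For $\mathcal K$, take the feasible points within Euclidean distance $1$ of $\beta^*$. This set is deterministic, and by (ii) the estimator is a minimizer over it. Since $D\le C$ and $\log N\le C\log n$, we obtain the first and third relations in (6). The second follows from $g=Z^\top r/m+\sigma_w^2b$.

(iv) Restrict the problem to vectors with the same support and signs as $b$. Then (7) is the Lagrange condition of a smooth problem. If $q=0$, the $\ell_q$-constraint is automatically satisfied there, and we take $\nu=0$. The same is true on the sphere if the nonzero entries of $b$ have equal magnitudes, because such a vector maximizes $\|\cdot\|_q^q$ among unit vectors with its support. In every other case the constraint gradients are linearly independent. ∎

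Our benchmark is the minimax lower bound stated by Li and Wu (2019); see also Belloni et al. (2017) for $q=0$. We include a short proof that uses a packing of $\Theta$ itself.

**Lemma 3.** *Suppose that $R_q\ge2$, $s_*\lambda_*^2\le1$, $s_*\le n^{1-\gamma}$ and $n\ge n_0(\gamma)$. For every estimator $\bar\beta$ and every $p\in[1,\infty]$, there is a $\beta^*\in\Theta$ such that*
$$
\|\bar\beta-\beta^*\|_p\ge c_\gamma s_*^{1/p}\lambda_*
$$
*with probability at least $1/2$. The constant $c_\gamma$ depends only on $\gamma$.*

*Proof.* The hypotheses give $s_*\ge2$. Put $k=\lfloor s_*/2\rfloor$. There is a family of $k$-subsets of $\{2,\dots,n\}$ whose pairwise symmetric differences exceed $k/2$ and whose log-cardinality is at least $0.2k\log((n-1)/k)$ (Massart, 2007, Lemma 4.10).

For $J$ in this family and $a\le\lambda_*$, the vector $\sqrt{1-ka^2}\,\mathbf 1_1+a\mathbf 1_J$ lies in $\Theta$. These vectors are $k^{1/p}a/2$-separated in $\ell_p$. By (2), the Kullback–Leibler divergence between the data distributions under two of them is
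$$
\frac{m\|\beta-\beta'\|_2^2}{2\sigma_*^2}\le (a/\lambda_*)^2\,k\log n .
$$
Fano's inequality gives the result when $a/\lambda_*$ is a small constant depending on $\gamma$. ∎

**Theorem 1 (Lower bound for corrected least squares).** *Suppose that Assumptions 1 and 2 hold. Let $b=\hat\beta_{\mathbb S}$, or let $b=\hat\beta_{\mathbb B}$ and $\sigma_w>0$. For every $p\in[1,\infty]$, there is a $\beta^*\in\Theta$ such that, with probability at least $1/2$,*
$$
\|b-\beta^*\|_p\ge c\,(s^{1/p}\lambda+s\lambda^2).
$$

*Proof.* It suffices to obtain each term separately. Lemma 3, with $\gamma/2$ in place of $\gamma$, gives the first. This also covers the second if $s\lambda$ is bounded. We may therefore assume $s\lambda\ge C_*$, where $C_*$ is a large constant. We shall find a $\beta^*$ for which $|\Delta_1|\ge cs\lambda^2$ with probability at least $1-C/n$.

Each $\beta^*$ used below has at most $s+1\le n/2$ nonzero entries. Given $r^*$, the entries $g_j^*$ outside its support are i.i.d. $\mathcal N(0,\sigma_z^2\|r^*\|_2^2/m^2)$. If $\|r^*\|_2^2\ge cm$ and $c_1\in(0,1]$ is small enough, each of them exceeds $c_1\lambda$ with probability at least $n^{-\gamma/2}$. By the binomial Chernoff bound, with probability at least $1-C/n$,
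$$
g_j^*\ge c_1\lambda\quad\text{for at least $s$ indices $j$ outside the support of }\beta^*. \tag{9}
$$
We work on this event and on the event of Lemma 2.

*Step 1: overfitting at $\beta^*=\mathbf 1_1$.* Let $k=\lfloor s/2\rfloor$ and $a=c_1\lambda/4$, and let $J$ consist of $k$ indices from (9). Define $u$ by
$$
\beta^*+u=\sqrt{1-ka^2}\,\mathbf 1_1+a\mathbf 1_J\in\Theta .
$$
Then $|u_1|\le ka^2$ and $\|u\|_2^2\le2ka^2$. Hence
$$
L(b)-L(\beta^*)\le-\langle g^*,u\rangle+\|u\|_2^2\le-4ka^2+C\lambda ka^2+2ka^2\le-ka^2 .
$$
By (5) and Lemma 2(ii), $\Delta^\top\hat\Gamma\Delta\ge-C(s\lambda^2)^2$. Since $c_0$ is small, both estimators satisfy
$$
\langle g^*,\Delta\rangle\ge cs\lambda^2,\qquad\text{and hence}\qquad\|\Delta\|_1\ge cs\lambda. \tag{10}
$$

*Step 2: the estimator $\hat\beta_{\mathbb S}$ with $q<1$.* Keep $\beta^*=\mathbf 1_1$. Hölder's inequality gives
$$
\|\Delta\|_1^{2-q}\le\|\Delta\|_q^q\,\|\Delta\|_2^{2(1-q)}\le2s\lambda^q\|\Delta\|_2^{2(1-q)} .
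$$
By (10), $\|\Delta\|_2^2\ge cs\lambda^2$. On the sphere $\Delta_1=-\frac12\|\Delta\|_2^2$, which settles this case.

*Step 3: the estimator $\hat\beta_{\mathbb B}$ with $\sigma_w>0$.* Again take $\beta^*=\mathbf 1_1$, and put $\sigma_0^2=\sigma_e^2+\sigma_w^2$. We compute $\langle r^*,r\rangle$ in two ways. From $r^*=\varepsilon-(\sigma_w^2/\sigma_z^2)Z_{\cdot1}$ and (6),
$$
\langle r^*,r\rangle/m=\kappa(\sigma_0^2+\sigma_w^2\Delta_1)+O(\lambda).
$$
From $r=r^*-Z\Delta$,
$$
\langle r^*,r\rangle/m=\sigma_0^2+\sigma_w^2\Delta_1-\langle g^*,\Delta\rangle+O(\lambda).
$$
Therefore
$$
(1-\kappa)(\sigma_0^2+\sigma_w^2\Delta_1)=\langle g^*,\Delta\rangle+O(\lambda).
$$
Since $\|\Delta\|_2\le1/4$ and $s\lambda\ge C_*$, it follows from (10) that $\zeta\ge cs\lambda^2$.

Next, $b_1\ge3/4$ is the largest entry of $b$ in absolute value. Thus (7) gives $g_1\ge0$ and $g_jb_j\ge g_1|b_j|$ for $j\ge2$. Consequently
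$$
g_1\big(\|\Delta\|_1-2|\Delta_1|\big)\le\langle g,\Delta\rangle=\langle g^*,\Delta\rangle-\Delta^\top\hat\Gamma\Delta\le Cs\lambda^2 .
$$
By (10), $g_1\le C\lambda$. Now (6) yields
$$
\Delta_1=\zeta b_1+\xi_1-g_1/\kappa\ge cs\lambda^2-C\lambda\ge c's\lambda^2 .
$$

*Step 4: the estimator $\hat\beta_{\mathbb S}$ with $q=1$.* Here $R_1=s\lambda$. Let $K\ge1$ be a constant to be chosen. The constants below do not depend on $K$ until it is fixed, and $c_0$ and $C_*$ are chosen after it. Put $k=\lfloor s/(2K)\rfloor$, $T=\{2,\dots,k+1\}$ and $S=\{1\}\cup T$. By continuity, there is an $h\in[K\lambda,4K\lambda]$ such that
$$
\beta^*=\sqrt{1-kh^2}\,\mathbf 1_1+h\mathbf 1_T
$$
has $\|\beta^*\|_1=R_1$. Throughout that interval, $kh^2\le8Kc_0\le1/16$.

Feasibility of $b$ implies
$$
\Delta_1+\sum_{j\in T}\Delta_j+\|\Delta_{S^c}\|_1\le0. \tag{11}
$$
Thus $\|\Delta\|_1\le2\sqrt{k+1}\|\Delta\|_2$. By (5) and (8), $\Delta^\top\hat\Gamma\Delta\ge0$ and $\|\Delta\|_2^2\le C_2k\lambda^2$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^S$ also gives, with probability at least $1-C/n$,
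$$
\|g_S^*\|_2\le\eta\sqrt k\,\lambda,\qquad \eta=C\big((\log n)^{-1/2}+k^{-1/2}\big).
$$
We can make $\eta$ as small as needed by taking $n$ and $C_*$ large.

Let $a=c_1\lambda/12$, and let $J$ consist of $k$ indices from (9). Set
$$
u=a\mathbf 1_J-2a\mathbf 1_T+u_1\mathbf 1_1,
$$
where $u_1\ge0$ solves $2\beta_1^*u_1+u_1^2=4kha-5ka^2$. Then $\|\beta^*+u\|_2=1$ and $u_1\le4kha\le\sqrt k\,a$. Hence $\|\beta^*+u\|_1=R_1-ka+u_1\le R_1$ and $\|u\|_2^2\le6ka^2$. Comparison with this feasible point gives
$$
-\langle g^*,\Delta\rangle\le L(b)-L(\beta^*)\le-c_1k\lambda a+\sqrt6\,\eta k\lambda a+6ka^2\le-ck\lambda^2 .
$$
On the other hand, $\langle g^*,\Delta\rangle\le\sqrt{C_2}\,\eta k\lambda^2+C\lambda\|\Delta_{S^c}\|_1$. It follows that $\|\Delta_{S^c}\|_1\ge c_2k\lambda$ for some $c_2>0$.

Finally, combine (11) with the identity $\beta_1^*\Delta_1+h\sum_{j\in T}\Delta_j=-\frac12\|\Delta\|_2^2$. This gives
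$$
(\beta_1^*-h)\Delta_1\ge h\|\Delta_{S^c}\|_1-\tfrac12\|\Delta\|_2^2\ge(Kc_2-C_2)k\lambda^2 .
$$
Choose $K\ge(C_2+1)/c_2$. Since $0<\beta_1^*-h\le1$, we obtain $\Delta_1\ge k\lambda^2\ge s\lambda^2/(4K)$. ∎

We next prove the matching upper bound. Put $\omega=\lambda$ in the ordinary case and $\omega=\lambda+s\lambda^2$ otherwise.

**Theorem 2 (Upper bound for corrected least squares).** *Suppose that Assumption 1 holds, and let $b=\hat\beta_{\mathbb S}$ or $b=\hat\beta_{\mathbb B}$. With probability at least $1-C/n$,*
$$
b-\beta^*=\Delta'+\Delta'',\qquad\|\Delta'\|_\infty\le C\lambda,\qquad\|\Delta''\|_2\le C\omega. \tag{12}
$$
*On the same event,*
$$
\|b-\beta^*\|_p\le C(s^{1/p}\lambda+\omega)\quad\text{for all }p\in[1,\infty].
$$

*Proof.* Define the deterministic set
$$
H=\{j:|\beta_j^*|>3C_1\lambda\},
$$
which has at most $s$ elements. Let $w_j=\mathrm{sgn}(\beta_j^*)|\beta_j^*|^{q-1}$ for $j\in H$, and $w_j=0$ otherwise. Let $\Pi$ be the orthogonal projection onto the span of $\beta_H^*$ and $w$.

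Apply Lemma 2, with $\mathcal U$ consisting of the coordinate vectors and an orthonormal basis of this span. Then
$$
\|\xi\|_\infty\le C_1\lambda,\qquad\|\Pi\xi\|_2\le2C_1\lambda,\qquad\|\zeta b\|_2\le C\omega .
$$
For the last bound, note that $\zeta=0$ in the ordinary case and $\|b\|_2\le2$ otherwise. Global optimality of $b$ means that
$$
\langle g,u\rangle\le\tfrac12u^\top\hat\Gamma u\quad\text{whenever $b+u$ is feasible.} \tag{13}
$$
We distinguish two cases, according to whether $b$ has a small nonzero entry outside $H$.

*Case 1: some $k\notin H$ satisfies $0<|b_k|\le24C_1\lambda$.* This entry controls the multipliers. By (6), $|g_k|\le C\lambda$. Hence (7) gives
$$
\nu|b_k|^{q-1}\le C(1+|\mu|)\lambda,\qquad \nu\le C(1+|\mu|)\lambda^{2-q}.
$$
On the sphere, $\langle g,b\rangle=\mu+\nu\|b\|_q^q$. Lemma 2(ii) then gives $|\mu|\le C\omega+C(1+|\mu|)s\lambda^2$, so $|\mu|\le C\omega$. On the ball, $\mu=0$. In either situation, every $j$ with $|b_j|\ge|b_k|$ satisfies
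$$
|g_j-\mu b_j|=\nu|b_j|^{q-1}\le\nu|b_k|^{q-1}\le C\lambda .
$$

Now suppose that $|b_j|<|b_k|$. Put $A=1+2\max_{i,l}|(\hat\Gamma-\mathbb I_n)_{il}|$ and $v=g+Ab$. Form $b+u$ by exchanging the magnitudes of $b_j$ and $b_k$, and giving the new entries the signs of $v_j$ and $v_k$ (either sign if that entry of $v$ is zero). This point is feasible and has the same Euclidean norm as $b$. Since $u$ has at most two nonzero entries,
$$
\tfrac12u^\top\hat\Gamma u\le\tfrac A2\|u\|_2^2=-A\langle b,u\rangle .
$$
Thus (13) gives $\langle v,u\rangle\le0$, which implies
$$
|v_j||b_k|+|v_k||b_j|\le|v_j||b_j|+|v_k||b_k| .
$$
It follows that $|v_j|\le|v_k|\le C\lambda$, and again $|g_j-\mu b_j|\le C\lambda$.

We have shown that $\|g-\mu b\|_\infty\le C\lambda$. By (6),
$$
\Delta=\big[\xi-(g-\mu b)/\kappa\big]+(\zeta-\mu/\kappa)\,b,
$$
which is a decomposition of the form (12).

*Case 2: every nonzero entry of $b_{H^c}$ exceeds $24C_1\lambda$ in absolute value.* We first construct a feasible point $b'$, supported on $H$, such that
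$$
\|b'-(\beta^*+\xi)_H\|_2\le C\omega. \tag{14}
$$
Let $x=\beta_H^*+\xi_H-\Pi\xi$. On $H$, this vector has the signs of $\beta^*$. Also, $x-\beta_H^*$ is orthogonal to both $w$ and $\beta_H^*$. Concavity of $t\mapsto t^q$ on $(0,\infty)$ and Pythagoras' theorem give
$$
\|x\|_q^q\le\|\beta_H^*\|_q^q,\qquad\|x\|_2^2=\|\beta_H^*\|_2^2+\|\xi_H-\Pi\xi\|_2^2 . \tag{15}
$$
On the ball, take $b'=x$.

On the sphere, note that $\|\beta_{H^c}^*\|_2^2$ and $\|\xi_H\|_2^2$ are at most $Cs\lambda^2$. Hence $\big|\|x\|_2-1\big|\le Cs\lambda^2$, and $b'=x/\|x\|_2$ satisfies (14). It remains to check that $b'$ is feasible. The ratio $\|\beta_H^*\|_q^q/\|\beta_H^*\|_2^2$ is the average of $|\beta_j^*|^{q-2}$ over $H$, with weights $|\beta_j^*|^2$. Since $H$ contains the largest entries, this ratio is at most the corresponding average over the whole support, which is at most $R_q$. By (15),
$$
\|x\|_q^q\le R_q\|\beta_H^*\|_2^2\le R_q\|\beta_H^*\|_2^q\le R_q\|x\|_2^q .
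$$
Thus $b'\in\Theta$.

Now put $u=b'-b$. This vector is supported on $H\cup\{j:|b_j|>\lambda\}$, so it has at most $2s$ nonzero entries. By (13) and Lemma 2, $\langle g,u\rangle/\kappa\le\frac23\|u\|_2^2$. By (6) and (14),
$$
\big\|g/\kappa-u-(\beta^*+\xi)_{H^c}\big\|_2\le C\omega .
$$
Since $u_{H^c}=-b_{H^c}$, the hypothesis of Case 2 gives
$$
|\langle(\beta^*+\xi)_{H^c},u\rangle|\le4C_1\lambda\|b_{H^c}\|_1\le\tfrac16\|u\|_2^2 .
$$
These three inequalities yield $\frac16\|u\|_2^2\le C\omega\|u\|_2$. Hence $\|b-(\beta^*+\xi)_H\|_2\le C\omega$, and (12) holds with $\Delta'=\xi_H-\beta_{H^c}^*$.

It remains to deduce the $\ell_p$-bounds. For $p\le2$, interpolate between the two bounds in Lemma 2(ii). For $p>2$, let $\bar\Delta$ be $\Delta$ with its entries clipped to $[-C\lambda,C\lambda]$, where $C$ is the constant in (12). Then
$$
\|\Delta-\bar\Delta\|_p\le\|\Delta''\|_2\le C\omega,\qquad
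\|\bar\Delta\|_p\le(C\lambda)^{1-1/p}\|\Delta\|_1^{1/p}\le Cs^{1/p}\lambda .
$$
This proves the theorem. ∎

Calibration turns (1) into the ordinary case, and so removes the extra term.

**Theorem 3 (Upper bound for calibrated least squares).** *There are universal constants $c_0,C$ with the following property. If $m\le n$ and $1\le s_*\le c_0m/\log n$, then with probability at least $1-C/n$,*
$$
\|\tilde\beta-\beta^*\|_p\le Cs_*^{1/p}\lambda_*\quad\text{for all }p\in[1,\infty].
$$
*If $\sigma_w=0$, this holds for every $\beta^*\in\mathbb B_q(R_q)$.*

*Proof.* By (2), $y/\tau=(Z/\sigma_z)(\beta^*/\sigma_*)+\varepsilon/\tau$. This is a linear model with standard Gaussian design and unit noise variance. In this model, $\tilde\beta/\sigma_*$ is least squares over $\mathbb B_q(R_q\sigma_*^{-q})$, and the effective sparsity is $s_*$. Apply the ordinary case of Theorem 2 with $(\sigma_w,\sigma_e)=(0,1)$. ∎

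For penalized estimators, Lemma 1 also handles correlated covariates. It shows that a consistent global minimizer automatically satisfies an entrywise bound.

**Theorem 4 (Upper bound for correlated designs).** *Let $y=X\beta^*+e$ with $\beta^*\in\mathbb R^n$ and $\sigma_e>0$, where the rows of $X$ are observed and i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $\max_j\Sigma_{jj}\le1$. Suppose that $c_0^{-1}\log n\le m\le n$. Let $\mathrm{pen}:\mathbb R^n\to\mathbb R$ be deterministic and lower semicontinuous, and suppose that for some $\Lambda>0$,*
$$
\mathrm{pen}(b\pm\Lambda\mathbf 1_j)\le\mathrm{pen}(b)+\Lambda^2\quad\text{for all $b$ and $j$.} \tag{16}
$$
*With probability at least $1-C/n$, every global minimizer $b$ of $\frac1{2m}\|y-Xb\|_2^2+\mathrm{pen}(b)$ for which*
$$
\|\Sigma^{1/2}(b-\beta^*)\|_2\le\sigma_e,\qquad\|X(b-\beta^*)\|_2\le\sigma_e\sqrt m/4 \tag{17}
$$
*satisfies*
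$$
|b_j-\beta_j^*|\le C\|\Sigma^{-1}\mathbf 1_j\|_1(\Lambda+\sigma_e\lambda)\quad\text{for all }j.
$$
*The constants are universal.*

*Proof.* With the stated probability, $\max_j\|X_{\cdot j}\|_2^2\le2m$ and $0.9\le\|e\|_2/(\sigma_e\sqrt m)\le1.1$. Put $r=y-Xb$. Comparing $b$ with $b\pm\Lambda\mathbf 1_j$ gives $\|X^\top r/m\|_\infty\le2\Lambda$. By (17), $\|r\|_2\le2\sigma_e\sqrt m$ and $\kappa=\langle e,r\rangle/(m\sigma_e^2)\ge1/2$.

Apply Lemma 1 on the ellipsoid in (17), with $D=1$, $\delta=n^{-2}$ and $u=\Sigma^{-1}\mathbf 1_j$ for each $j$. We obtain
$$
\tfrac12|b_j-\beta_j^*|\le2\Lambda\|u\|_1+C\sigma_e\lambda\sqrt{(\Sigma^{-1})_{jj}} .
$$
The result follows because $1\le(\Sigma^{-1})_{jj}\le\|u\|_1$. ∎

**Remark 1.** (i) Under Assumptions 1 and 2, the worst-case $\ell_p$-error of the estimator of Li and Wu has exact order
$$
R_q^{1/p}\Big(\frac{\log n}{m}\Big)^{\frac12-\frac q{2p}}+R_q\Big(\frac{\log n}{m}\Big)^{1-\frac q2},
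$$
while the minimax rate is the first term alone. The estimator is therefore rate optimal if and only if $m\gtrsim s^{2-2/p}\log n$. This always holds if $p\le2$ or if $R_q$ is bounded. It fails, for example, when $q=0$, $s=m^{3/4}$, $n=m^2$ and $p=\infty$. There the error is $m^{-1/4}$ and the minimax rate is $m^{-1/2}$, up to logarithms.

(ii) The extra term has two separate causes. On the sphere, a large coefficient must absorb the squared norm gained or lost by the small ones. Without the sphere, fitting multiplies the score by $\kappa<1$, while the correction $\sigma_w^2b$ stays at full strength. A large coefficient is then inflated by a factor of about $1+\zeta$. This is a high-dimensional form of the small-sample bias of corrected estimators (Fuller, 1987). Here $m(1-\kappa)$ plays the role of the degrees of freedom, including the cost of model search studied by Tibshirani (2015).

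(iii) For finite $p$, Theorem 3 reads
$$
\|\tilde\beta-\beta^*\|_p^p\le C^pR_q\Big[(\sigma_w^2+\sigma_z^2\sigma_e^2)\frac{\log n}{m}\Big]^{\frac{p-q}{2}} .
$$
This matches Lemma 3, including the dependence on the noise levels. For fixed noise levels, the rate itself can also be attained by thresholding $\hat\Upsilon$. What is new is that the least squares minimizer attains it. In particular, for $\sigma_w=0$ and $m\gtrsim R_0\log n$, best subset selection has sup-norm error $O(\sigma_e\lambda)$. It thus selects every coefficient above a constant multiple of this level, however small the other coefficients are.

(iv) Condition (16) holds for the penalties $\Lambda^{2-q}\|b\|_q^q$ with $0\le q\le1$, and for SCAD and MCP with parameter $\Lambda$. Condition (17) asks only for consistency, which is the subject of the existing $\ell_2$-theory; see Zhang and Zhang (2012).

## 4. Conclusion

We found the exact $\ell_p$-rates of corrected and calibrated least squares over $\ell_q$-balls. For fixed noise levels the two approaches have the same rate under the $\ell_2$-loss. For $p>2$, only calibration remains optimal at all sample sizes $m\gtrsim s\log n$. The results concern global minimizers and make no claim about computing them. Lemma 1 uses Gaussianity through an exact independence, and we do not know whether it extends to sub-Gaussian designs. The exact rates of the constrained estimators under correlated covariates also remain open.
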